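# Classifier-Free Guidance is a Logarithmically Slow Predictor-Corrector

Claude

*Autonomous unpublished manuscript*

## Abstract

Bradley and Nakkiran (2024) proved that the DDPM form of classifier-free guidance (CFG) is, in the SDE limit, a DDIM predictor followed by one Langevin step on a gamma-powered distribution. Their theorem matches two update rules, but does not say whether the corrector reaches its target. We extend the equivalence to any number $K$ of corrector steps, with a finite-step error bound, and determine what these steps achieve. As $K\to\infty$, the output converges in total variation to the gamma-powered distribution whenever that distribution exists. For data in a ball of radius $R$ in $\mathbb R^d$ with an $L$-Lipschitz log-classifier, the worst-case error has order $\min\{1,\gamma^2L^2R^2d/\log K\}$. The upper and lower bounds match in all five parameters when $\gamma LR\ge1$ and $\gamma$ is bounded away from $1$. For a fixed density with disconnected support, we also compute the exact leading error in the mode weights.

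## 1 Introduction

CFG (Ho and Salimans, 2022) runs a diffusion sampler with the score
$$s_{t,\gamma}(x)=\gamma\nabla\log p_t(x|c)+(1-\gamma)\nabla\log p_t(x).$$
At each noise level, this is the score of the *gamma-powered* distribution $p_{t,\gamma}\propto p_t(x|c)^\gamma p_t(x)^{1-\gamma}$. Even so, CFG does not in general output $p_{0,\gamma}$.

Bradley and Nakkiran (2024, Theorem 3) explained how the two are related. In the SDE limit, DDPM with guidance $\gamma$ equals *predictor-corrector guidance* (PCG): a conditional DDIM step, then one Langevin step on $p_{t,2\gamma-1}$. They argued heuristically that PCG approximately samples the gamma-powered distribution, and observed that one Langevin step is too few to mix. Do more steps remove the bias? If so, how many are needed?

1. We show that correction is slow. Accuracy $\varepsilon$ can require $K=\exp(\Omega(\gamma^2L^2R^2d/\varepsilon))$ corrector steps per predictor step, even if the guidance weight is tuned to the data. The rate $1/\log K$ already occurs for a fixed one-dimensional density, where we find the exact error in the mode weights.

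2. We extend the equivalence to every $K>0$, with corrector exponent $\gamma+(\gamma-1)/K$ and total variation error $O(\sqrt{\Delta t})$. The case $K=1$ recovers the theorem of Bradley and Nakkiran. Deterministic CFG is the endpoint $K=0$.

3. We prove that the output converges to $p_{0,\gamma}$ as $K\to\infty$. The data need no density, smoothness, moments or isoperimetry.

4. We prove that $K=\exp(O(\gamma^2L^2R^2d/\varepsilon))$ steps suffice, matching the lower bound.

## 2 Preliminaries

We write $\mu(f)=\int f\,d\mu$ and $\mathrm{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. The density of $\mathcal N(0,tI)$ is $\varphi_t$. All scores are exact.

### 2.1 Gamma-Powered Distributions

We use the variance-exploding process $Y_t=Y_0+\sqrt t\,G$, with $Y_0\sim p_0$ and an independent $G\sim\mathcal N(0,I)$. The variance-preserving process with signal coefficient $\alpha$ is $\alpha Y_t$ at $t=\alpha^{-2}-1$. This substitution turns the SDEs of Bradley and Nakkiran into those below.

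Let $p_t=p_0*\varphi_t$ and $q_t=p_t(\cdot|c)$, where $q_0=h_0p_0$. The normalized classifier $p_t(c|x)/p(c)$ is
$$h_t(x)=q_t(x)/p_t(x)=\mathbb E[h_0(Y_0)\mid Y_t=x].$$
For $\gamma\ge1$, define
$$\nu_t=h_t^\gamma p_t,\qquad Z_t=\nu_t(\mathbb R^d),\qquad \pi_t=p_{t,\gamma}=\nu_t/Z_t .$$
Our standing assumption is $Z_0<\infty$, which says only that $p_{0,\gamma}$ exists. Jensen's inequality gives
$$\nu_t\le\nu_0*\varphi_t,\qquad 1\le Z_t\le Z_0.\tag{1}$$

For rates we use the class $\mathcal D(d,R,L)$. It consists of data with $p_0$ supported in the closed ball $B(0,R)\subset\mathbb R^d$ and $u=\log h_0$ being $L$-Lipschitz on the support. We extend $u$ to $\mathbb R^d$ with the same Lipschitz constant.

### 2.2 Guided Samplers

For $K\ge0$, run time from $T$ down to $0$ in
$$\mathsf{CFG}_K(\gamma):\qquad dX_t=-\tfrac{1+K}{2}\,s_{t,\gamma}(X_t)\,dt+\sqrt K\,d\bar w .\tag{2}$$
This is the usual family of samplers with adjustable noise (Karras et al., 2022), applied to the guided score. It is DDIM at $K=0$ and DDPM at $K=1$. Its generator is $\mathcal L_t=\frac K2\Delta+\frac{1+K}2s_{t,\gamma}\cdot\nabla$.

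Unless stated otherwise, $X_T\sim p_{T,\gamma}$. Let $\rho_t$ be the law of $X_t$, and let $\hat p_{K,\gamma}=\rho_0$ be the output law. Starting from $\mathcal N(0,TI)$ instead changes the output by an amount that vanishes as $T\to\infty$, uniformly in $K$. Appendix B proves this and shows that the output is well defined.

### 2.3 Langevin Dynamics

Let $C_P(\mu)$ be the best constant in $\mathrm{Var}_\mu f\le C_P\,\mu(|\nabla f|^2)$. We use three known facts.

**(F1)** Consider two SDEs on a finite interval with the same initial law and noise $\sigma\,dw$, where $\sigma>0$. If their adapted drifts $b,b'$ have linear growth, the KL divergence of their path laws is $\frac1{2\sigma^2}\mathbb E\int|b-b'|^2$, with the expectation under the first law. This is Girsanov's theorem.

**(F2)** Let $\pi$ be a smooth positive probability density whose score has linear growth. From every starting point, the law of $dU=\frac12\nabla\log\pi(U)\,d\tau+dw$ converges to $\pi$ in total variation (Roberts and Tweedie, 1996, Theorem 2.1).

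**(F3)** If $\mu$ is supported in a ball of radius $R$, then $C_P(\mu*\varphi_t)\le te^{4R^2/t}$ (Bardet et al., 2018, Theorem 1.2). Reweighting a measure by $f>0$ multiplies $C_P$ by at most $\sup f/\inf f$ (Holley and Stroock, 1987).

## 3 Limits of Langevin Correction

Section 4 shows that $K$ in (2) is the number of corrector steps per predictor step. One might hope that annealing makes the error decay polynomially in $K$. This is false.

**Theorem 1 (Correction is slow).** For each $\gamma_0>1$ there is $c_1>0$ with the following property. Let $\gamma\ge\gamma_0$, $\gamma LR\ge1$, $T\ge R^2$, $d\ge1$ and $K\ge0$. Some data in $\mathcal D(d,R,L)$ satisfy
$$\inf_{\omega\ge1}\mathrm{TV}(\hat p_{K,\omega},\,p_{0,\gamma})\ \ge\ c_1\min\Big\{1,\frac{\gamma^2L^2R^2d}{\log(K+e)}\Big\}.$$

The data in Theorem 1 depend on $K$. The next result shows that fixed data have the same rate.

**Theorem 2 (Exact error in the mode weights).** Let $p_0$ have a density with compact, disconnected support, and let $h_0=e^u$ with $u\in C^1(\mathbb R^d)$. Split the support into two nonempty compact sets $A,B$ whose distance $w$ is as large as possible. Then
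$$\hat p_{K,\gamma}(A)=p_{0,\gamma}(A)-\frac{\gamma(\gamma-1)w^2}{16\log K}\,\mathrm{Cov}_{p_{0,\gamma}}\big(\mathbf 1_A,|\nabla u|^2\big)+o\Big(\frac1{\log K}\Big).$$

We describe the examples here. The proofs are in Appendix A and use the lemmas of Section 4.2.

### 3.1 Counterexample 1

Take two distant clusters of equal mass. The first is a single point with $h_0=1$. The second has exponentially many separated points, with $h_0=1\pm\zeta$ according to random signs. Raising $h_0$ to the power $\gamma$ gives the second cluster extra mass of order $\gamma^2\zeta^2$.

Particles essentially stop crossing between the clusters at a noise level of order $R^2/\log K$. We choose the second cluster so small that this noise hides the signs. Its extra mass therefore appears only after the sampler can no longer supply it. Noise of variance $t$ can hide structure of diameter $\sqrt{td}$, which accounts for the factor $d$.

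### 3.2 Counterexample 2

Let $p_0$ be uniform on $[-2,-1]\cup[1,2]$, and let $p(c|x)=1/(1+e^{-x})$. Then $|u'(x)|=1/(1+e^x)$ is larger on the left interval. By Theorem 2, for every $\gamma>1$ the sampler underweights that interval by an amount of exact order $1/\log K$.

## 4 CFG as a Convergent Predictor-Corrector

### 4.1 Predictor-Corrector Guidance with $K$ Steps

The following is the algorithm of Bradley and Nakkiran in our coordinates, extended to real $K>0$.

> **Algorithm 1: $\mathsf{PCG}_K(\gamma')$.** Set $n=\lceil K\rceil$ and $\eta=K\Delta t/n$. Draw $x\sim\mathcal N(0,TI)$. For $t=T-\Delta t,\,T-2\Delta t,\dots,\delta$:
>
> 1. *Predictor.* Set $x\leftarrow x+\frac{\Delta t}2\,s_{t+\Delta t,1}(x)$.
> 2. *Corrector.* Repeat $n$ times, with fresh $\xi\sim\mathcal N(0,I)$: set $x\leftarrow x+\frac\eta2\,s_{t,\gamma'}(x)+\sqrt\eta\,\xi$.

Since the score is affine in the exponent,
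$$s_{t,1}+Ks_{t,\gamma'}=(1+K)s_{t,\gamma}\qquad\text{when}\qquad\gamma'=\gamma+\frac{\gamma-1}K.\tag{3}$$
At $K=1$ this gives $\gamma'=2\gamma-1$. As $K\to0$, the corrector becomes the noiseless step $x\leftarrow x+\frac{\gamma-1}2\Delta t\,\nabla\log h_t(x)$, and the combined drift is that of guided DDIM.

### 4.2 Tracking the Target

Put
$$\mathrm{err}_t=\mathrm{TV}(\rho_t,\pi_t),\qquad V_t=\tfrac{\gamma(\gamma-1)}2|\nabla\log h_t|^2\ge0 .$$
At high noise, we control the error by mixing. At low noise mixing may fail, so we bound the additional error by the growth of $Z_t$. The next three lemmas are proved in Appendix B.

**Lemma 1 (Domination).** For every $K\ge0$, the limit $X_0=\lim_{t\downarrow0}X_t$ exists almost surely. For $0\le r\le t\le T$,
$$\rho_t\le\nu_t,\qquad \mathrm{err}_r\le \mathrm{err}_t+1-Z_t/Z_r.$$
Moreover, $Z_t\to Z_0$ as $t\downarrow0$.

**Lemma 2 (High noise).** For data in $\mathcal D(d,R,L)$, $K>0$ and $0<t\le T$,
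$$\mathrm{err}_t^2\le\frac1{16K}\int_t^TC_P(\pi_\tau)\|V_\tau\|_\infty^2\,d\tau .$$
Also $C_P(\pi_t)\le e^{2\gamma LR}C_P(p_t)$ and $\|V_t\|_\infty\le\gamma^2L^2R^4/(2t^2)$.

**Lemma 3 (Low noise).** For data in $\mathcal D(d,R,L)$, we have $1-Z_t/Z_0\le4\gamma^2L^2td$.

### 4.3 Limits of PCG

**Theorem 3 (CFG is a convergent predictor-corrector).** Let $\gamma\ge1$, and suppose that $p_{0,\gamma}$ exists.

**(a) Equivalence.** Let $K>0$ and $0<\delta<T$, and let $\Delta t\le1$ divide $T-\delta$. Start $\mathsf{PCG}_K(\gamma+\frac{\gamma-1}K)$ and $\mathsf{CFG}_K(\gamma)$ from $\mathcal N(0,TI)$. Their laws at time $\delta$ are within $C\sqrt{\Delta t}$ in total variation, where $C$ does not depend on $\Delta t$. For data in $B(0,R)$, $C$ is bounded by a universal polynomial in $K,1/K,\gamma,d,R,T,1/\delta$.

**(b) Convergence.** If $\gamma_K\in[1,\gamma]$ and $\gamma_K\to\gamma$, then
$$\lim_{K\to\infty}\mathrm{TV}(\hat p_{K,\gamma_K},\,p_{0,\gamma})=0 .$$

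**(c) Rate.** For data in $\mathcal D(d,R,L)$, every $K>1$ and every $T>0$,
$$\mathrm{TV}(\hat p_{K,\gamma},\,p_{0,\gamma})\le\frac{65\,\gamma^2L^2R^2d}{\log K}.$$

In (b), the choice $\gamma_K=\gamma$ holds the CFG weight fixed. The choice $\gamma_K=(1+K\gamma)/(1+K)$ holds the corrector exponent at $\gamma$, as Bradley and Nakkiran proposed.

*Proof.* Part (a) is proved in Appendix C.

**(b)** Fix $0<t\le T/2$ and $M>0$. Take $K$ large enough that $t'=t+M/K\le2t$. On $0\le\tau\le M$, the process $U_\tau=X_{t'-\tau/K}$ solves
$$dU=\tfrac{1+K}{2K}\,s_{t'-\tau/K,\gamma_K}(U)\,d\tau+dw .$$
The drift converges pointwise to $\frac12s_{t,\gamma}$, and it has linear growth uniformly in $K$ (Appendix B.1). Let $\Lambda_M$ be the time-$M$ Langevin kernel for $p_{t,\gamma}$. By (F1) and Pinsker's inequality, the law of $U_M$ given $U_0=x$ converges in total variation to $\Lambda_M(x,\cdot)$.

By Lemma 1 and (1), the law of $U_0$ has an integrable upper bound that does not depend on $K$:
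$$\rho_{t'}\le(1+h_{t'}^\gamma)p_{t'}\le 2^{d/2}\,\big((1+h_0^\gamma)p_0\big)*\varphi_{2t}=:\Psi .$$
Dominated convergence gives
$$\limsup_{K\to\infty}\mathrm{TV}(\rho_t,p_{t,\gamma})\le\int\mathrm{TV}\big(\Lambda_M(x,\cdot),p_{t,\gamma}\big)\Psi(x)\,dx .$$
By (F2), the right side tends to zero as $M\to\infty$. So the left side is zero.

At time $t$ and at time $0$, dominated convergence also gives $h^{\gamma_K}\to h^\gamma$ in $L^1(p)$. Applying Lemma 1 with exponent $\gamma_K$, we obtain
$$\limsup_{K\to\infty}\mathrm{TV}(\hat p_{K,\gamma_K},p_{0,\gamma})\le1-Z_t/Z_0 .$$
Now let $t\downarrow0$.

**(c)** Rescale so that $R=1$, and put $\kappa=\gamma L$ and $\ell=\log K$. We may assume $\ell>65\kappa^2d$, since otherwise the bound is trivial. Set $t=16/\ell$. If $T\le t$, Lemmas 1 and 3 finish the proof, because $\mathrm{err}_T=0$.

Otherwise use Lemma 2, (F3) and $2\kappa\le1+\kappa^2\le1+\ell/65$:
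$$\mathrm{err}_t^2\le\frac{\kappa^4e^{2\kappa+4/t}}{64K}\int_t^\infty\frac{d\tau}{\tau^3}=\frac{\kappa^4e^{2\kappa+4/t}}{128Kt^2}\le10^{-4}\kappa^4\ell^2e^{-2\ell/3}.$$
Since $\ell^2e^{-\ell/3}<5$, this gives $\mathrm{err}_t\le\kappa^2/\ell$. Lemmas 1 and 3 then yield
$$\mathrm{err}_0\le\kappa^2/\ell+64\kappa^2d/\ell\le65\kappa^2d/\ell.\qquad\blacksquare$$

Under the conditions of Theorem 1, the two bounds combine to give
$$\sup_{\mathcal D(d,R,L)}\mathrm{TV}(\hat p_{K,\gamma},p_{0,\gamma})\ \asymp\ \min\Big\{1,\frac{\gamma^2L^2R^2d}{\log(K+e)}\Big\},$$
with constants depending only on $\gamma_0$. Thus, for $\varepsilon\le c_1/2$, the number of corrector steps needed for worst-case accuracy $\varepsilon$ is $\exp(\Theta(\gamma^2L^2R^2d/\varepsilon))$.

As an aside, Lemma 1 at $t=T$ gives $\mathrm{TV}(\hat p_{K,\gamma},p_{0,\gamma})\le1-1/Z_0$ for every $K$. So $Z_0\approx1$ is a sufficient condition for guided DDIM and guided DDPM to have similar outputs.

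## 5 Discussion and Related Works

### 5.1 What the Corrector Does

PCG is due to Bradley and Nakkiran (2024), building on Song et al. (2021) and Du et al. (2023). Identity (3) is their calculation with one more parameter. Our main contribution is the convergence theorem and its sharp rate.

Equation (6) below, which governs $\nu_t$, is known. It underlies the Feynman–Kac correctors of Skreta et al. (2025), which reweight particles. Jiang and Ma (2026) use it to write the guided DDIM density as a path integral. At $K=0$ and positive times, the domination in Lemma 1 can be read from their representation. Moufad et al. (2025) identify a Rényi-divergence term that is missing from the CFG score and vanishes at low noise. Our $\log Z_t$ is also a multiple of a Rényi divergence, and we use its growth to bound the output error.

General analyses of annealed Langevin dynamics bound the error through the action of the annealing path, or through convexity or functional inequalities along it (Guo et al., 2025; Habring and Zach, 2026; Nitanda et al., 2026; Touron et al., 2026). Theorem 3(b) assumes none of these. Theorem 1 shows that no bound decaying polynomially in $K$ can hold uniformly on $\mathcal D(d,R,L)$.

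The difficulty of moving mass between modes is familiar for other annealing paths (Máté and Fleuret, 2023), and Chehab et al. (2025) prove exponential lower bounds for geometric tempering. Freezing at a logarithmic scale goes back to simulated annealing (Holley et al., 1989). Our proofs also borrow the soft-covering idea of Wyner (1975) and a small-noise estimation argument in the spirit of Wu and Verdú (2011).

### 5.2 Open Questions and Limitations

We assume exact scores. The lower bounds concern the SDE limit, with $K$ and the guidance weight constant in time. They do not cover reweighting, resampling or nonlocal moves. Theorem 3(a) requires $K>0$ and early stopping, and we do not claim that its rate is optimal.

Our error is the distance to $p_{0,\gamma}$, which need not track perceived quality. The condition $Z_0\approx1$ is also too strong to explain why DDIM and DDPM behave alike under strong guidance.

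## 6 Conclusion

CFG is a predictor-corrector at every noise level, and adding corrector steps always leads to the gamma-powered distribution when it exists. The convergence is logarithmic in the worst case, because that distribution keeps shifting mass between modes after Langevin dynamics has stopped crossing between them.

## References

- J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt (2018). Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli*. arXiv:1507.02389.
- A. Bradley, P. Nakkiran (2024). Classifier-free guidance is a predictor-corrector. arXiv:2408.09000.
- O. Chehab, A. Korba, A. Stromme, A. Vacher (2025). Provable convergence and limitations of geometric tempering for Langevin dynamics. *ICLR*.
- Y. Du et al. (2023). Reduce, reuse, recycle: compositional generation with energy-based diffusion models and MCMC. *ICML*.
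- W. Guo, M. Tao, Y. Chen (2025). Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. *ICLR*. arXiv:2407.16936.
- A. Habring, M. Zach (2026). Forward-KL convergence of time-inhomogeneous Langevin diffusions. arXiv:2601.22349.
- J. Ho, T. Salimans (2022). Classifier-free diffusion guidance. arXiv:2207.12598.
- R. Holley, S. Kusuoka, D. Stroock (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*
- R. Holley, D. Stroock (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*
- E. Jiang, Z. Ma (2026). Analytic distribution of classifier-free guidance for schedule design. arXiv:2607.19725.
- T. Karras, M. Aittala, T. Aila, S. Laine (2022). Elucidating the design space of diffusion-based generative models. *NeurIPS*.
- B. Máté, F. Fleuret (2023). Learning interpolations between Boltzmann densities. *TMLR*.
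- B. Moufad et al. (2025). Conditional diffusion models with classifier-free Gibbs-like guidance. arXiv:2505.21101.
- A. Nitanda, D. Bu, Y. Lyu, T. Veeravalli (2026). Slowly annealed Langevin dynamics: theory and applications to training-free guided generation. arXiv:2605.07950.
- G. Roberts, R. Tweedie (1996). Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*.
- M. Skreta et al. (2025). Feynman–Kac correctors in diffusion: annealing, guidance, and product of experts. *ICML*.
- Y. Song et al. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- C. Touron, G. Cardoso, J. Arbel, P. Rodrigues (2026). Theoretical guidelines for annealed Langevin dynamics in compositional simulation-based inference. arXiv:2605.21253.
- Y. Wu, S. Verdú (2011). MMSE dimension. *IEEE Trans. Inf. Theory*.
- A. Wyner (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory*.

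## A Counterexamples

Let $\phi$ be smooth and bounded, with bounded derivatives. Itô's formula and Lemma 1 give
$$|\rho_0(\phi)-\rho_t(\phi)|\le\int_0^t\nu_\tau(|\mathcal L_\tau\phi|)\,d\tau.\tag{4}$$

### A.1 Proof of Theorem 1

Rescale so that $R=1$. Put
$$\theta=1-1/\gamma_0,\qquad \ell=\log(K+e),\qquad \mathcal E=\min\{1,\gamma^2L^2d/\ell\}\ge1/\ell .$$
Choose an even integer $M$ with $2\sqrt{e/M}\le\theta/68$. A constant $c_0\le1/64$, depending only on $\theta$, is fixed at the end. Set
$$t_*=\frac{c_0}\ell,\qquad r^2=c_0\min\Big\{1,\frac d\ell\Big\},\qquad \zeta=\min\Big\{\frac{Lr}{3M},\frac1{4\gamma}\Big\},\qquad a=\gamma\zeta .$$
Then $r\le1/8$, $r^2/t_*\le d$ and $a\le1/4$. Since $\gamma L\ge1$,
$$a^2\ge c_0\mathcal E/(9M^2).\tag{5}$$

**The data.** Let $\mathbf v$ be the first coordinate vector. By comparing volumes, a maximal $(r/M)$-separated subset of $B(\mathbf v/2,r)$ has at least $N=M^d$ points. Choose $N$ of them, $x_1,\dots,x_N$, and group them in pairs. Independently for each pair, assign opposite signs $\sigma_i$ uniformly at random. Let
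$$g_t=\frac1N\sum_i\sigma_i\varphi_t(\cdot-x_i).$$
By Cauchy–Schwarz,
$$\mathbb E\|g_{t_*}\|_1^2\le\mathbb E\int\frac{g_{t_*}^2}{\varphi_{t_*}(\cdot-\mathbf v/2)}\le\frac{e^{r^2/t_*}}N\le\frac eM .$$
In the middle step, cross terms between pairs have mean zero, and those within a pair are negative. Fix signs with $\|g_{t_*}\|_1\le\sqrt{e/M}$, and define
$$p_0=\tfrac12\delta_{-\mathbf v/2}+\tfrac1{2N}\sum_i\delta_{x_i},\qquad h_0(-\mathbf v/2)=1,\qquad h_0(x_i)=1+\zeta\sigma_i .$$
This corresponds to the classifier $p(c|x)=h_0(x)/2$. The data lie in $\mathcal D(d,1,L)$, because $\log\frac{1+\zeta}{1-\zeta}\le3\zeta\le Lr/M$.

**The target.** Let $z=\frac12[(1+\zeta)^\gamma+(1-\zeta)^\gamma]$. On $[1-\zeta,1+\zeta]$ we have $y^{\gamma-2}\ge3/4$. Taylor's theorem and $z\le\cosh a$ give
$$1+\theta a^2/4\le z\le1+a^2 .$$
Hence $Z_0=(1+z)/2\le1+a^2/2$. The mass of the right cluster under $p_{0,\gamma}$ is
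$$\frac z{1+z}\ge\frac12+\frac{\theta a^2}{17}.$$

**Weights $\omega\ge2\gamma$.** By Lemma 1, the output gives the negatively signed atoms mass at most $\frac14(1-\zeta)^{2\gamma}$. Their target mass is $\frac14(1-\zeta)^\gamma/Z_0$. The difference is at least
$$\tfrac14(1-a)\big(1-a^2/2-e^{-a}\big)\ge a/8\ge\theta a^2/34 .$$

**Weights $1\le\omega\le2\gamma$.** In this case $\rho_t$, $\nu_t$ and $\mathcal L_t$ refer to the weight $\omega$. We have $h_t=1+\zeta g_t/(2p_t)$, with $|g_t|\le2p_t$ and $\omega\zeta\le2a\le1/2$. Using $(1+y)^\omega\le1+\omega y+\omega^2y^2$ for $|\omega y|\le1$, we get
$$\nu_t\le p_t+\tfrac{\omega\zeta}2g_t+2a^2|g_t|\le2p_t .$$

Fix a smooth function $\phi$ of the first coordinate that increases from $0$ to $1$ across $[-1/8,1/8]$. Every atom is at distance at least $1/4$ from this slab. Put $\beta_t=e^{-1/(32t)}$. The Gaussian tail bound and $\int g_t=0$ give
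$$p_t(\phi)\le\tfrac12+\beta_t,\qquad \Big|\int\phi\, g_t\Big|\le\beta_t,\qquad p_t(\text{slab})\le\beta_t .$$
Lemma 1 now gives
$$\rho_{t_*}(\phi)\le\tfrac12+2\beta_{t_*}+\theta a^2/68 .$$

On the slab, $|\partial_1\log p_t|\le2/t$. Also
$$\omega|\nabla\log h_t(x)|=\frac\omega t\,\Big|\mathbb E\Big[\Big(\frac{h_0(Y_0)}{h_t(x)}-1\Big)Y_0\,\Big|\,Y_t=x\Big]\Big|\le\frac{3\omega\zeta}t\le\frac2t .$$
Thus, for $t\le1$, we have $|\mathcal L_t\phi|\le C(1+K)/t$ on the slab and $\mathcal L_t\phi=0$ elsewhere. Since $\int_0^{t_*}\beta_t\,dt/t\le32\beta_{t_*}$, inequality (4) gives
$$\hat p_{K,\omega}(\phi)\le\tfrac12+\theta a^2/68+C'e^{\ell-\ell/(32c_0)},$$
where $C$ and $C'$ are universal.

The last term is at most $C'e^{2-1/(32c_0)}/\ell$. By (5) and $\mathcal E\ge1/\ell$, it is at most $\theta a^2/68$ once $c_0$ is small enough in terms of $\theta$. Comparing with the target mass gives an error of at least $\theta a^2/34$.

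In both cases, (5) completes the proof. $\blacksquare$

### A.2 Proof of Theorem 2

Cut off $u$ outside a neighborhood of the support $S$, so that $u\in C^1_c$. Constants in this proof may depend on the data, but not on $t$ or $K$. Fix $0<\lambda_-<w^2/8<\lambda_+$, and set $t_\pm=\lambda_\pm/\log K$.

**Mixing down to $t_+$.** We first show that
$$\limsup_{t\downarrow0}\,t\log C_P(p_t)\le w^2/8 .$$
Partition $S$ into finitely many Borel cells of diameter at most $\eta$, and discard the null cells. The closures of the remaining cells cover $S$. Join two cells if their distance is at most $w$. This graph is connected, by maximality of $w$.

Let $p_t^i$ be the normalized restriction of $p_0$ to cell $i$, convolved with $\varphi_t$. For adjacent cells, there is a ball of radius $\eta$ whose points are within $w/2+2\eta$ of all points of both cells. So for $t\le1$,
$$O_{ij}:=\int\min(p_t^i,p_t^j)\ge c_\eta e^{-(w/2+2\eta)^2/(2t)} .$$
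For any $f$,
$$O_{ij}\,\big(p_t^i(f)-p_t^j(f)\big)^2\le2\,\mathrm{Var}_{p_t^i}f+2\,\mathrm{Var}_{p_t^j}f .$$
Apply (F3) to each cell, sum along paths in the graph, and use the law of total variance. This gives
$$C_P(p_t)\le C_\eta\exp\Big(\frac{(w/2+2\eta)^2/2+4\eta^2}t\Big),$$
and letting $\eta\downarrow0$ proves the claim.

Choose $\lambda\in(w^2/8,\lambda_+)$. Lemma 2 now gives $\mathrm{err}_{t_+}^2\le CK^{\lambda/\lambda_+-1}$, so $\mathrm{err}_{t_+}=o(1/\log K)$.

**Freezing below $t_-$.** Choose $b$ with $\sqrt{2\lambda_-}<b<w/2$. Let $\phi\in C_c^\infty$ take values in $[0,1]$, equal $1$ within distance $b$ of $A$, and equal $0$ within distance $b$ of $B$.

Then $\mathcal L_t\phi$ is supported in a fixed compact set at distance at least $b$ from $S$. On that set, for $t\le1$, we have $|\mathcal L_t\phi|\le C(1+K)/t$ and $\nu_t\le Ct^{-d/2}e^{-b^2/(2t)}$. By Lemma 1, the output is supported on $S$. Since $b^2/2>\lambda_-$, inequality (4) gives
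$$\hat p_{K,\gamma}(A)=\rho_{t_-}(\phi)+o(1/\log K).$$

**Motion of the target.** Since $p_0$ has a density, continuity of translations in $L^1$ gives
$$\mathbb E\big|\mathbb E[G\mid Y_t]\big|\le\mathbb E\big[|G|\,\|p_0(\cdot-\sqrt tG)-p_0\|_1\big]\to0\qquad(t\downarrow0).$$
The variables $\mathbb E[G\mid Y_t]$ are bounded in $L^4$, so they also tend to zero in $L^2$.

In $L^2$ we have $h_0(Y_0)=h_0(Y_t)-\sqrt t\,\nabla h_0(Y_t)\cdot G+o(\sqrt t)$. Subtracting the conditional expectation given $Y_t$ yields
$$h_0(Y_0)-h_t(Y_t)=-\sqrt t\,\nabla h_0(Y_0)\cdot G+o(\sqrt t)\quad\text{in }L^2 .$$

Let $\psi\in\{1,\phi\}$. In $\mathbb E[\psi(Y_t)h_0(Y_0)^\gamma]$, expand the power to second order around $h_t(Y_t)$. The linear term has conditional mean zero. Since $h_0$ is bounded above and away from zero,
$$\mathbb E[\psi(Y_t)h_0(Y_0)^\gamma]-\nu_t(\psi)=t\,\nu_0(\psi V_0)+o(t),\qquad V_0=\tfrac{\gamma(\gamma-1)}2|\nabla u|^2 .$$
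The first term is $\nu_0(\psi)+o(t)$, because $\psi(Y_t)=\psi(Y_0)$ unless $\sqrt t|G|\ge b$. Therefore
$$Z_t/Z_0=1-t\,\pi_0(V_0)+o(t),\qquad \pi_t(\phi)=\pi_0(A)-t\,\mathrm{Cov}_{\pi_0}(\mathbf 1_A,V_0)+o(t).$$

**Combining the estimates.** By Lemma 1, $\mathrm{err}_{t_-}\le \mathrm{err}_{t_+}+1-Z_{t_+}/Z_{t_-}$. Hence
$$\limsup_{K\to\infty}\Big|\big(\hat p_{K,\gamma}(A)-\pi_0(A)\big)\log K+\lambda_-\mathrm{Cov}_{\pi_0}(\mathbf 1_A,V_0)\Big|\le(\lambda_+-\lambda_-)\,\pi_0(V_0).$$
Let $\lambda_\pm\to w^2/8$. $\blacksquare$

## B Tracking Estimates

### B.1 Scores and Initialization

Let $\mu$ be any probability measure, and choose $R$ with $\mu(B(0,R))\ge1/2$. Take $Y_0\sim\mu$, condition on $Y_t=x$, and put $\xi=Y_0-x$. Bayes' rule gives
$$\mathbb P(|\xi|>y)\le2e^{((|x|+R)^2-y^2)/(2t)},\qquad\text{so}\qquad\mathbb E|\xi|^k\le C_k(|x|+R+\sqrt t)^k .$$
The score $s$ of $\mu*\varphi_t$ satisfies
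$$s=\frac{\mathbb E\xi}t,\qquad\nabla s=\frac{\mathrm{Cov}(\xi)}{t^2}-\frac It,\qquad\partial_ts=\frac{\mathrm{Cov}(\xi,|\xi|^2)}{2t^3}-\frac{\mathbb E\xi}{t^2}.$$
Apply this to $p_0$ and $q_0$. On $[\delta,T]$, the guided score is smooth with linear growth, and its first derivatives have polynomial growth. The constants are polynomial in $\gamma,R,T,1/\delta$. In particular, (2) has a unique nonexplosive solution for $t>0$.

For the initialization, note that
$$\mathrm{TV}(\mu*\varphi_T,\varphi_T)\le\int\min\{1,|y|/\sqrt T\}\,d\mu(y)\to0 .$$
Applied to $p_0$ and $q_0$, this shows that $h_T(Y_T)\to1$ in probability when $Y_0\sim p_0$. The variables $h_T(Y_T)^\gamma\le\mathbb E[h_0(Y_0)^\gamma\mid Y_T]$ are uniformly integrable, so $\|\nu_T-p_T\|_1\to0$. Thus $\mathrm{TV}(\pi_T,\varphi_T)\to0$. Running the sampler cannot increase this distance.

### B.2 Proof of Lemma 1

Both $p_t$ and $q_t$ solve the heat equation. Differentiating $\log\nu_t=\gamma\log q_t+(1-\gamma)\log p_t$, and using $\nabla\nu_t=s_{t,\gamma}\nu_t$, gives
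$$\partial_t\nu_t=\tfrac12\Delta\nu_t-V_t\nu_t,\qquad\mathcal L_t^*\nu_t=-\tfrac12\Delta\nu_t.\tag{6}$$
Let $P_{t\to r}$ be the transition kernel of (2). We claim that
$$\nu_tP_{t\to r}\le\nu_r\qquad(0\le r\le t).\tag{7}$$

**Positive times.** Suppose $r>0$ and $K>0$. Take $0\le\phi\in C_c^\infty$ and an open ball $\Omega$ containing its support. Let $v$ solve $\partial_tv=\mathcal L_tv$ in $\Omega$, with $v_r=\phi$ and zero boundary values. Then $v_t(x)$ is the expectation of $\phi(X_r)$, given $X_t=x$, on the event that the path stays in $\Omega$.

Since $v\ge0$, its outward normal derivative $\partial_nv$ is nonpositive. By (6),
$$\frac d{dt}\int_\Omega v_t\nu_t=-\int_\Omega v_tV_t\nu_t+\frac K2\int_{\partial\Omega}\nu_t\,\partial_nv_t\le0 .$$
Integrating and letting $\Omega\uparrow\mathbb R^d$ proves (7).

For $K=0$, let $J_t$ be the Jacobian determinant of the flow. By (6), the derivative of $\nu_t(X_t)J_t$ is $-V_t\nu_tJ_t\le0$. A change of variables gives (7).

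In both cases, $\rho_t\le\nu_t/Z_T\le\nu_t$ for $t>0$.

**Time zero.** Let $\chi$ be a smooth, compactly supported, radially decreasing cutoff equal to $1$ near the origin. Let $\phi$ be smooth and bounded, with bounded derivatives. Test the first equation of (6) at time $\tau$ against $\chi(x/n)\,(\phi*\varphi_{t-\tau})(x)$. The terms containing derivatives of $\chi$ are $O(Z_0/n)$.

For $\phi=1$, monotone convergence gives
$$\int_r^t\nu_\tau(V_\tau)\,d\tau=Z_r-Z_t\le Z_0\qquad(0<r<t).$$
For general $\phi$, dominated convergence then gives
$$\nu_t=\nu_r*\varphi_{t-r}-\int_r^t(V_\tau\nu_\tau)*\varphi_{t-\tau}\,d\tau .$$
Since $\|\nabla\varphi_\tau\|_1\le\sqrt{d/\tau}$, it follows that $\int_r^T\|\nabla\nu_t\|_1\,dt\le4Z_0\sqrt{dT}$ for every $r>0$. Consequently
$$\mathbb E\int_0^T|s_{t,\gamma}(X_t)|\,dt\le\int_0^T\|\nabla\nu_t\|_1\,dt<\infty .$$
So $X_0$ exists almost surely. Since $T$ was arbitrary and $\pi_T>0$, the kernel $P_{t\to0}$ is defined at Lebesgue-almost every point.

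By (1), $\nu_tP_{t\to r}\le\nu_0*\varphi_r$. Taking weak limits as $r\downarrow0$ proves (7) at $r=0$, and hence $\rho_0\le\nu_0$.

**The error bound.** By (7), $\pi_r\ge(Z_t/Z_r)\,\pi_tP_{t\to r}$. This implies $\mathrm{TV}(\pi_tP_{t\to r},\pi_r)\le1-Z_t/Z_r$. Also $\mathrm{TV}(\rho_r,\pi_tP_{t\to r})\le\mathrm{err}_t$. The triangle inequality gives the stated bound.

**Continuity of $Z_t$.** For bounded continuous $g$,
$$\big\|\mathbb E[g(Y_0)\mid Y_t]-g(Y_0)\big\|_\gamma\le2\|g(Y_t)-g(Y_0)\|_\gamma\to0 .$$
Such functions are dense in $L^\gamma(p_0)$, and conditional expectation is a contraction. So $h_t(Y_t)\to h_0(Y_0)$ in $L^\gamma$, and $Z_t\to Z_0$. $\blacksquare$

### B.3 Proof of Lemma 2

The function $h_t$ is an average of values of $h_0$ on the support, so $\sup h_t/\inf h_t\le e^{2LR}$. Now (F3) gives the bound on $C_P(\pi_t)$.

The vector $t\nabla\log h_t(x)$ is the change in the posterior mean of $Y_0$ when the posterior is tilted by $e^u$. Along the tilts $e^{\lambda u}$ with $0\le\lambda\le1$, this mean has derivative $\mathrm{Cov}(u(Y_0),Y_0)$, of norm at most $LR\cdot R$. This gives the bound on $V_t$.

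For compactly supported data, spatial derivatives of posterior means are posterior cumulants divided by powers of $t$. So on $[\delta,T]$, the function $V_t$ and all spatial derivatives of $V_t$ and $s_{t,\gamma}$ are bounded. By the Feynman–Kac formula, the problem
$$-\partial_tf=\tfrac K2\Delta f+\tfrac{K-1}2s_{t,\gamma}\cdot\nabla f-V_tf,\qquad f_T=1,$$
has a classical solution. It is bounded above and away from zero, and has bounded spatial derivatives.

By (6), $f_t\nu_t/Z_T$ solves the Fokker–Planck equation $-\partial_t\rho=\mathcal L_t^*\rho$ with terminal value $\pi_T$. The drift is globally Lipschitz, so this solution is the density of $\rho_t$. Since $\pi_t$ has Gaussian tails, the integrations by parts below are valid.

Let $F=\rho_t/\pi_t$, $H_t=\rho_t(\log F)$ and $I_t=\rho_t(|\nabla\log F|^2)$. We have
$$-\partial_t\rho_t=\tfrac K2\nabla\cdot(\rho_t\nabla\log F)-\tfrac12\nabla\cdot(F\nabla\pi_t),$$
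$$\partial_t\pi_t=\tfrac12\Delta\pi_t-\big(V_t-\pi_t(V_t)\big)\pi_t .$$
When we differentiate $H_t$, the terms $\frac12\int\nabla F\cdot\nabla\pi_t$ and $\frac12\int F\Delta\pi_t$ cancel. This leaves
$$-H_t'=-\tfrac K2I_t+\pi_t(V_t)-\rho_t(V_t)\le-\tfrac K2I_t+\|V_t\|_\infty\,\mathrm{err}_t .$$
Cauchy–Schwarz and the Poincaré inequality give
$$\mathrm{err}_t^2\le1-\pi_t(\sqrt F)^2=\mathrm{Var}_{\pi_t}\sqrt F\le\tfrac14C_P(\pi_t)I_t .$$
Substituting and maximizing over $\mathrm{err}_t$ gives $-H_t'\le C_P(\pi_t)\|V_t\|_\infty^2/(8K)$. Integrate from $H_T=0$ and use Pinsker's inequality, $\mathrm{err}_t^2\le H_t/2$. $\blacksquare$

### B.4 Proof of Lemma 3

We may assume $\gamma^2L^2td\le1$. Let $D=u(Y_t)-u(Y_0)$, so that $|D|\le L\sqrt t\,|G|$.

Apply the tangent-line inequality $y^\gamma\ge\gamma g^{\gamma-1}y-(\gamma-1)g^\gamma$ with $y=h_t(Y_t)$ and $g=e^{u(Y_t)}$. Since $g$ is a function of $Y_t$, we may replace $y$ by $h_0(Y_0)$ in the expectation of the right side. This gives
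$$Z_0-Z_t\le\mathbb E\Big[h_0(Y_0)^\gamma\big(1-\gamma e^{(\gamma-1)D}+(\gamma-1)e^{\gamma D}\big)\Big].$$
The factor in parentheses equals
$$\gamma(\gamma-1)\int_0^De^{(\gamma-1)y}(e^y-1)\,dy\le\tfrac{\gamma^2}2D^2e^{\gamma|D|}\le\tfrac{\gamma^2L^2t}2\,|G|^2e^{|G|/\sqrt d}.$$
The function $y\mapsto ye^{\sqrt y}$ is convex, and $|G|^2/d$ is the average of the $G_i^2$. Therefore
$$\mathbb E\big[|G|^2e^{|G|/\sqrt d}\big]\le d\,\mathbb E\big[G_1^2e^{|G_1|}\big]\le4\sqrt e\,d<8d .$$
Independence of $G$ and $Y_0$ finishes the proof. $\blacksquare$

## C PCG at Finite Step Size

We prove Theorem 3(a). Consider one iteration of Algorithm 1, starting from $x$ at time $t+\Delta t$, and put $v=\frac12s_{t+\Delta t,1}(x)$. Divide the time interval into $n$ equal pieces, indexed by $j=0,\dots,n-1$.

Define a continuous process with noise $\sqrt K\,d\bar w$ as follows. If it is at $x_j$ at the start of piece $j$, its drift on that piece, in the direction of decreasing time, is
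$$v+\tfrac K2s_{t,\gamma'}(y_j),\qquad y_j=x_j+(1-j/n)\,v\,\Delta t .$$
Then
$$y_0=x+v\Delta t,\qquad y_{j+1}=y_j+\tfrac\eta2s_{t,\gamma'}(y_j)+\sqrt\eta\,\xi_j,\qquad y_n=x_n .$$
So the process agrees with Algorithm 1 at the grid times. Its drift is an adapted function of the path, with linear growth.

Evaluate this drift along a path $X$ of (2) started from $\mathcal N(0,TI)$. By linear growth, $X$ has bounded moments of every order on $[\delta,T]$. At time $\tau$, the arguments of both scores differ from $(\tau,X_\tau)$ by at most $\Delta t$ in time. In space, they differ by $O(\sqrt{\Delta t})$ in every $L^k$.

By (3), Appendix B.1 and Hölder's inequality, the two drifts differ by $O(\sqrt{\Delta t})$ in $L^2$. So (F1) bounds the KL divergence by $O(\Delta t)$, and Pinsker's inequality gives the claim.

For data in $B(0,R)$, it remains to check that the moments of $X$ are polynomially bounded. In this case
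$$x\cdot s_{t,\gamma}(x)\le(2\gamma R|x|-|x|^2)/t\le\gamma^2R^2/\delta .$$
Itô's formula gives
$$-\frac d{dt}\mathbb E|X_t|^{2k}\le k\Big[\frac{(1+K)\gamma^2R^2}\delta+K(d+2k-2)\Big]\,\mathbb E|X_t|^{2k-2}.$$
By induction, each fixed moment is polynomial in the listed parameters. The argument uses only finitely many moments, so $C$ is polynomial too. $\blacksquare$
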